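# Desired Approximation for Robustly Stabilized Non-Minimum-Phase Systems: A Multiplier Approach with a Sharp Uncertainty Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the desired approximation approach to adaptive neural control, the network is fed by the reference alone, and the increment of the unknown nonlinearity is treated through a norm bound. This paper determines how large that bound may be. The plant is a known square linear system in feedback with an unknown time-invariant nonlinearity, which has incremental gain at most $L$ and exponentially fading memory. Only the output is measured, the zero dynamics may be unstable, and a linear feedback satisfying the small-gain condition is assumed to be given. The threshold is a number $L_0$ computed from the zero dynamics of the linear part.

For $L<L_0$, an explicit multiplier yields integral and incremental gradient laws for the output weights of a smooth, normalized network. With a small fixed adaptation gain, they need neither positive realness nor excitation, and their error bounds have constants independent of the number of neurons. Given preview of a smooth bounded reference and a bound on the memory of the nonlinearity, a finite network attains any prescribed ultimate accuracy from every initial state. For $L>L_0$, the class contains a plant that cannot follow a certain sinusoid with bounded signals, even when the plant is known.

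**Keywords:** adaptive neural control, desired approximation, non-minimum-phase systems, output feedback, multipliers, incremental adaptation.

## 1. Introduction

Adaptive neural control replaces a known regressor by a generic approximator [1]. When the approximator is fed by the plant state, the analysis must keep that state in the set on which the approximation holds. Desired compensation [2,3] evaluates the regressor along the reference instead, and it was applied to neural control in [4]. Sun and Zou [5] formulated this as the *desired approximation* (DA),

$$F(x)=\big[F(x)-F(x_d)\big]+F(x_d),\tag{1}$$

in which the bracket is dominated through a norm bound and the last term is learned. They treated a chain of integrators with a measured state and a state-dependent input gain.

For such plants, any prescribed accuracy is already available from funnel control, without a network [6]. Learning matters more when the zero dynamics are unstable, because high gain is then unavailable. Since the DA network lies in the feedforward path, it could represent the bounded noncausal inverse of [7]. The difficulty is to learn this inverse online. The map from feedforward error to tracking error is unknown, nonlinear and not passive, so the usual Lyapunov argument does not apply.

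Several parts of this problem have been studied. Kernel adaptive laws have guarantees independent of the number of features, for matched uncertainty with a known input matrix and a known Lyapunov function [8]. Neural output feedback gives ultimate boundedness for a class of non-minimum-phase plants [9], and iterative learning applies when the task repeats [10]. Inverse networks have been trained offline [11,12], and [11] describes the systematic extension of inverse learning to non-minimum-phase systems as open. The closest results are robust regulation under norm-bounded uncertainty for a fixed linear exosystem [13], and the robustness theory of filtered-x algorithms for linear plants [14,15]. In [15], positive realness over an uncertainty set is secured by regularization.

We consider a known square linear system in feedback with an unknown time-invariant, fading-memory nonlinearity of incremental gain at most $L$, and we assume that a linear feedback satisfies the small-gain condition. Let $L_0$ be the smallest gain at which a perturbation can place a zero on the imaginary axis. The contributions are as follows.

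1) For $L<L_0$, an explicit multiplier gives an integral adaptation law for any smooth normalized network. For small adaptation gains, the error energy is bounded by the squared norm of the ideal weights, the initial error and the energy of the approximation error (Theorem 1). The plant of [5] is covered semiglobally, using its output alone (Corollary 1).

2) For $L<L_0$, an incremental law makes finitely many updates and gives a pointwise ultimate bound proportional to the approximation error. It uses known bounds on that error, on the ideal weights and on the memory of the nonlinearity (Theorem 2). The constants in both theorems are independent of the number of neurons.

3) The threshold is sharp (Theorem 3). Below $L_0$, every plant in the class can be made to track every smooth bounded reference, known in advance, to any accuracy. Above $L_0$, this fails for some plant under every controller.

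To our knowledge, no earlier adaptation law is known to work on the whole range $L<L_0$. The main new step is Lemma 2, which merges a causal small-gain condition on the loop with a noncausal one on the zero dynamics. It is an explicit frequency-domain relative of the elimination lemma [16], used in the manner of integral quadratic constraints [17]. Three other devices are borrowed: moving derivatives onto a desired regressor [18], finitely convergent dead-zone updates [19], and the approximation of fading-memory maps [20].

## 2. Preliminaries: Norm Bounds, Zeros and a Multiplier

We write $|\cdot|$ for Euclidean and induced norms, and $C,c$ for positive constants that may change from line to line. For a real rational matrix $P(s)$ without imaginary poles, let $P^\sim(s)=P(-s)^T$ and $\|P\|_\infty=\sup_\omega|P(i\omega)|$. Such a matrix acts on tempered distributions on $\mathbb R$ as a Fourier multiplier. Its polynomial part is a differential operator, and the rest is convolution with a two-sided, exponentially decaying kernel.

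Consider the plant

$$\dot x=Ax+B_1d+B_2u,\qquad z=C_1x+Du,\qquad y=C_2x,\qquad d=Fz,\tag{2}$$

where $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. The matrices are known, $F$ is unknown, and only $y$ is measured. An initial condition includes a bounded history of $z$ on $t<0$.

**Assumption 1.** The operator $F$ commutes with time shifts, $|F0|\le c_F$, and for all $a<b$,

$$\int_a^b|Fz-Fz'|^2dt\le L^2\int_a^b|z-z'|^2dt+c_F\int_{-\infty}^ae^{-\lambda(a-t)}|z-z'|^2dt.\tag{3}$$

Here $L,c_F,\lambda>0$, and $F$ is defined on the locally square-integrable signals with $\int_{-\infty}^0e^{\lambda t}|z|^2dt<\infty$. This class is denoted by $\mathcal F(L,c_F,\lambda)$.

**Remark 1.** Inequality (3) implies causality. For suitable $c_F$ and $\lambda$, it holds for every static $L$-Lipschitz map, for every causal finite-memory operator of incremental $L^2$ gain at most $L$, and for stable rational dynamics of gain below $L$.

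**Assumption 2.** A proper linear feedback $u=K(s)y+v$ internally stabilizes the linear part of (2), and the resulting maps

$$z=G_{11}d+G_{12}v,\qquad y=G_{21}d+G_{22}v\tag{4}$$

satisfy $L\|G_{11}\|_\infty<1$.

Define

$$\Pi(s)=\begin{bmatrix}sI-A&-B_2\\C_2&0\end{bmatrix},\qquad [\,Z\ \ R\,]=[\,C_1\ \ D\,]\,\Pi^{-1}\begin{bmatrix}B_1&0\\0&I\end{bmatrix}.\tag{5}$$

Solving the linear part for $(x,u)$ gives $z=Zd+Ry$. Thus $Z$ is the map from $d$ to $z$ when the output is held at zero. Put

$$L_0=1/\|Z\|_\infty\in[0,\infty],\tag{6}$$

and set $L_0=0$ if $\Pi(i\omega)$ is singular for some real $\omega$. This number does not depend on $K$.

**Assumption 3.** $L<L_0$.

**Remark 2.** The matrix $Z$ may have unstable poles. For example, take $z=u$ and

$$y=\frac{1-s}{(s+1)^2}\,u+\frac1{s+1}\,Fu.$$

Assumption 2 holds with $K=0$ for every $L$. Here $Z=(s+1)/(s-1)$, so $L_0=1$.

Assumptions 1–3 are in force for the rest of this section. Choose $\ell>L$ close to $L$ and $\mu>0$ small, and let $\zeta=(\ell z,\mu y,\mu\dot y)$. By (4) and (5), this signal has two descriptions:

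$$\zeta=Gd+Hv=Z_ad+R_ay,\tag{7}$$

$$G=\begin{bmatrix}\ell G_{11}\\ \mu G_{21}\\ \mu sG_{21}\end{bmatrix},\quad H=\begin{bmatrix}\ell G_{12}\\ \mu G_{22}\\ \mu sG_{22}\end{bmatrix},\quad Z_a=\begin{bmatrix}\ell Z\\0\\0\end{bmatrix},\quad R_a=\begin{bmatrix}\ell R\\ \mu I\\ \mu sI\end{bmatrix}.$$

Both $G$ and $H$ are proper and stable. We fix $\ell$ and $\mu$ so that $\theta=\max\{\|G\|_\infty,\|Z_a\|_\infty\}<1$. The multipliers are

$$Q=(I-Z_aG^\sim)^{-1}R_a,\qquad M=H^\sim Q.\tag{8}$$

The inverse in (8) is bounded on the imaginary axis. Hence $Q$ and $M$ have no imaginary poles. Their polynomial parts, like that of $\Pi^{-1}$, have degree at most $n$.

For $\alpha\ge0$, let $\varpi(t)=1/\cosh(\alpha t)$. Given a centre $t_c$, let $\mathcal H_\alpha$ be the Hilbert space with inner product

$$\langle f,f'\rangle_\alpha=\int_{\mathbb R}\varpi(t-t_c)f^Tf'\,dt.$$

All estimates below are uniform in $t_c$.

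**Lemma 1.** *(a) Let $P$ be proper, without imaginary poles. As $\alpha\to0$, its norm on $\mathcal H_\alpha$ is at most $\|P\|_\infty+O(\alpha)$, and its adjoint differs from $P^\sim$ by $O(\alpha)$ in norm.*

*(b) For $0<\alpha<\lambda$,*

$$\|Fz-Fz'\|_\alpha^2\le\Big(L^2+\frac{c_F\alpha}{\lambda-\alpha}\Big)\|z-z'\|_\alpha^2.$$

**Proof.** Take $t_c=0$, and write $P=P(\infty)+h_P*$. Since $|\varpi'|\le\alpha\varpi$, the operator $\varpi^{1/2}P\varpi^{-1/2}-P$ has a kernel bounded by $|h_P(t-s)|(e^{\alpha|t-s|/2}-1)$. Its norm on $L^2$ is $O(\alpha)$ by Young's inequality. Applying this to $P$ and $P^\sim$ proves (a).

For (b), apply (3) on $[-a,a]$ and integrate against $-\varpi'(a)\,da$ over $a>0$. The first two integrals become weighted norms. In the third, $|z(t)-z'(t)|^2$ with $t<0$ receives the weight

$$c_F\int_0^{|t|}\big(-\varpi'(a)\big)e^{-\lambda(|t|-a)}da\le\frac{c_F\alpha}{\lambda-\alpha}\,\varpi(t),$$

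because $-\varpi'(a)\le\alpha\varpi(t)e^{\alpha(|t|-a)}$. ∎

The next lemma takes the place of passivity.

**Lemma 2.** *Let $c_0=(1-\theta^2)/10$, and let $\alpha\ge0$ be small enough. For $d,v\in\mathcal H_\alpha$, put $\zeta=Gd+Hv$ and $q=(I-Z_aG^\sim)^{-1}(\zeta-Z_ad)$. Then*

$$2\langle Hv,q\rangle_\alpha+\|d\|_\alpha^2-\|\zeta\|_\alpha^2\ \ge\ c_0\big(\|d\|_\alpha^2+\|\zeta\|_\alpha^2+\|q\|_\alpha^2\big).\tag{9}$$

*If $d$ and $v$ are tempered, then $q=Qy$, where $y=G_{21}d+G_{22}v$.*

**Proof.** Let $p=d-G^\sim q$. The definition of $q$ gives

$$\zeta=q+Z_ap,\qquad d=p+G^\sim q.$$

First let $\alpha=0$. Since $Hv=\zeta-Gd$, the left side of (9) equals

$$2\langle\zeta,q\rangle-\|\zeta\|^2+\|d\|^2-2\langle d,G^\sim q\rangle=\|q\|^2-\|Z_ap\|^2+\|p\|^2-\|G^\sim q\|^2.$$

This is at least $(1-\theta^2)(\|p\|^2+\|q\|^2)$. Also, $\|d\|^2+\|\zeta\|^2+\|q\|^2\le5(\|p\|^2+\|q\|^2)$. So (9) holds with $2c_0$ in place of $c_0$. For $\alpha>0$, Lemma 1(a) shows that the same computation loses only $O(\alpha)(\|p\|_\alpha^2+\|q\|_\alpha^2)$. The last assertion follows from (7). ∎

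From now on, $\alpha>0$ is fixed so small that:

i) Lemma 2 holds;

ii) $\alpha$ is below the decay rates of the linear closed loop and of the kernels of $\Pi^{-1}$ and $Q$;

iii) on $\mathcal H_\alpha$, every $F\in\mathcal F(L,c_F,\lambda)$ is $\ell$-Lipschitz, while $\ell G_{11}$ and $\ell Z$ have norm less than one.

Let $y_d$ be a bounded reference, and let $e=y-y_d$.

**Lemma 3.** *Apply $u=Ke+v$ to (2). At time $T$, the input and the states of the plant and of $K$ are bounded by $C(1+\sup_{[0,T]}|v|)$. The constant depends on the initial condition and on $y_d$, but not on $T$ or $v$.*

**Proof.** Take $t_c=T$. Let $z_T$ be $z$ truncated after $T$, and let $d_T$ be $d$ restricted to $[0,T]$. Causality and linear stability give

$$\|d_T\|_\alpha\le\ell\|z_T\|_\alpha+C,\qquad\|z_T\|_\alpha\le\|G_{11}d_T\|_\alpha+C\big(1+\sup\nolimits_{[0,T]}|v|\big).$$

By iii), $\|d_T\|_\alpha\le C(1+\sup_{[0,T]}|v|)$. The claim follows from variation of constants, ii) and the Cauchy–Schwarz inequality. ∎

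## 3. DA-based Output Feedback with Integral Adaptation

### 3.1. Desired motions and the error system

The control law is

$$u=K(s)e+S(t)\hat W,\tag{10}$$

where $S(t)\in\mathbb R^{m\times N}$ collects the neuron outputs, computed from the reference. We allow $N=\infty$, with square-summable weights.

**Assumption 4.** The function $S$ is $C^n$ on $\mathbb R$. For $0\le j\le n$, the derivative $S^{(j)}(t)$ is available at time $t$, and $|S^{(j)}(t)|\le1$.

The bound is a normalization, and it moves the scale of the network into the weights. The availability of the derivatives is what DA provides and a state-fed network lacks.

A *desired motion* is a bounded solution $(x^*,d^*,u^*)$ on $\mathbb R$ of the linear part of (2), with $C_2x^*=y_d$. Let $z^*=C_1x^*+Du^*$. For a weight vector $W$, the *approximation error* is

$$\epsilon=(\epsilon_u,\epsilon_d)=(u^*-SW,\ d^*-Fz^*).\tag{11}$$

If the motion solves (2) exactly, then $\epsilon_d=0$ and $\epsilon_u$ is the usual network error. Neither the motion nor $W$ is known to the controller.

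Write $\tilde x=x-x^*$, define $\tilde d,\tilde z,\tilde u$ likewise, and let $\tilde W=\hat W-W$. Then

$$\begin{gathered}\dot{\tilde x}=A\tilde x+B_1\tilde d+B_2\tilde u,\qquad\tilde z=C_1\tilde x+D\tilde u,\qquad e=C_2\tilde x,\\ \tilde u=Ke+w,\qquad w=S\tilde W-\epsilon_u.\end{gathered}\tag{12}$$

Here $\tilde d=Fz-Fz^*-\epsilon_d$, as in (1). With $x_K$ the state of $K$, the initial error is measured by

$$\iota=|\tilde x(0)|+|x_K(0)|+\sup_{t<0}|\tilde z(t)|.$$

### 3.2. The adaptation law

Write $M=\sum_{j=0}^nM_js^j+h*$, where $h$ is the two-sided kernel of the strictly proper part. Define

$$\varphi[e](t)=\sum_{j=0}^n(-1)^jS^{(j)}(t)^TM_je(t)+\int_0^t\Big(S(t)^Th(t-s)e(s)+S(s)^Th(s-t)e(t)\Big)ds.\tag{13}$$

Although $M$ is in general improper and noncausal, (13) is causal and contains no derivative of $e$. The integral is generated by one stable filter on $e$ and one on $S$.

Choose $\bar W\in(0,\infty]$, and let $\mathcal P$ be the projection onto the ball of radius $\bar W$. The adaptation law is

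$$\dot{\hat W}=-\gamma\big(\varphi[e]+\nu\big),\qquad\nu=\frac{|\varphi[e]|}{\bar W}\,(\hat W-\mathcal P\hat W),\qquad\hat W(0)=0.\tag{14}$$

For $\bar W=\infty$ we set $\nu=0$, and the controller is then linear in $e$. For finite $\bar W$, the norm $|\hat W|$ cannot increase beyond $2\bar W$. In both cases,

$$|\nu|\le|\varphi[e]|,\qquad\tilde W^T\nu\ge0\quad\text{whenever }|W|\le\bar W.\tag{15}$$

The closed loop is causal and locally Lipschitz, with linear growth. Picard iteration therefore gives a unique global solution.

**Theorem 1.** *Consider (2), (10) and (14) under Assumptions 1–4. There is $\gamma_0>0$, depending only on the linear part, $K$, $\ell$ and $\mu$, and there is $C$, depending also on $L,c_F,\lambda$, such that the following holds. Let $0<\gamma\le\gamma_0$. For every initial condition, every desired motion and every $W$ with $|W|\le\bar W$:*

*1) for all $T>0$,*

$$\int_0^T\big(|e|^2+|\dot e|^2+|\tilde z|^2\big)dt+\frac{|\tilde W(T)|^2}\gamma\le C\Big(\frac{|W|^2}\gamma+\iota^2+\int_0^T|\epsilon|^2dt\Big);\tag{16}$$

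*2) if $\bar W<\infty$, then $x$, $u$ and $\hat W$ are bounded;*

*3) if $\epsilon=0$, they are bounded also for $\bar W=\infty$, and $e$, $x-x^*$ and $u-u^*$ tend to zero.*

**Proof.** Fix $T$, and let $J=\iota^2+\int_0^T|\epsilon|^2dt$. Unlabelled norms are $L^2$ norms. By (3) and $\ell>L$,

$$\int_0^T|\tilde d|^2dt\le\ell^2\int_0^T|\tilde z|^2dt+CJ.\tag{17}$$

The proof of (16) uses the plant only through (12) and (17).

*Step 1: the multiplier inequality.* Let $\bar d$ and $\bar w$ equal $\tilde d$ and $w$ on $[0,T]$ and vanish elsewhere. Let $\bar e$ and $\bar\zeta$ be the responses of (4) and (7) to these inputs, starting from rest. On $[0,T]$,

$$e=\bar e+e^0,\qquad(\ell\tilde z,\mu e,\mu\dot e)=\bar\zeta+\zeta^0,$$

where the free responses $e^0$ and $\zeta^0$ are bounded by $C\iota e^{-ct}$. Put

$$q=Q\bar e,\qquad\rho=M\bar e=H^\sim q,\qquad E^2=\|\bar d\|^2+\|\bar\zeta\|^2+\|q\|^2.$$

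Then $\|\bar e\|+\|\rho\|\le CE$. By (17), $\|\bar d\|^2-\|\bar\zeta\|^2\le C\sqrt J\,E+CJ$. The unweighted case of Lemma 2 gives

$$c_0E^2\le2\int_0^Tw^T\rho\,dt+C\sqrt J\,E+CJ.\tag{18}$$

*Step 2: comparison of $\varphi$ with $S^T\rho$.* Define distributions supported in $[0,\infty)$ by

$$p_n=0,\qquad p_{j-1}=M_j\bar e+\dot p_j\quad(j=n,\dots,0).$$

Then $p_{-1}=\rho-h*\bar e$, so $\|p_{-1}\|\le CE$. For $|\omega|\le1$, the Fourier transform of each $p_j$ is bounded by a constant times that of $\bar e$. For $|\omega|\ge1$, use $\dot p_j=p_{j-1}-M_j\bar e$ and induction on $j$. It follows that $\|p_j\|_{H^1(\mathbb R)}\le CE$ for $0\le j<n$. In particular, $p_j(0)=0$.

For $t\ge0$, let

$$\beta_1(t)=\sum_{j=0}^{n-1}(-1)^jS^{(j)}(t)^Tp_j(t),\qquad\beta_2(t)=\int_0^t\!\!\int_t^\infty S(s)^Th(s-s')\bar e(s')\,ds'ds.$$

The derivative of $\beta_1$ telescopes:

$$\dot\beta_1=S^Tp_{-1}-\sum_{j=0}^n(-1)^j(S^{(j)})^TM_j\bar e.$$

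The kernel part of $\varphi[\bar e]$ integrates over $[0,t]$ to $\int_0^t\!\int_0^tS(s)^Th(s-s')\bar e(s')\,ds'ds$. Adding $\beta_2(t)$ gives $\int_0^tS^T(h*\bar e)\,ds$. Hence $\varphi[\bar e]+\dot\beta_1+\dot\beta_2=S^T\rho$.

Moreover,

$$|\beta_2(t)|\le C\int_t^\infty e^{-c(s-t)}|\bar e(s)|\,ds,\qquad|\varphi[e^0](t)|\le C\iota e^{-ct}.$$

Thus $\beta(t)=\beta_1(t)+\beta_2(t)+\int_t^\infty\varphi[e^0]\,ds$ satisfies

$$\varphi[e]+\dot\beta=S^T\rho\ \text{ on }[0,T],\qquad\|\beta\|+\sup|\beta|\le C(E+\iota),\qquad|\beta(0)|\le C\iota.\tag{19}$$

These constants use only the operator-norm bounds of Assumption 4, so they do not depend on $N$.

*Step 3: the weight energy.* Let $\Theta=\tilde W-\gamma\beta$. By (14) and (19),

$$\dot\Theta=-\gamma(S^T\rho+\nu),\qquad w=S\Theta+\gamma S\beta-\epsilon_u.$$

By (15), $-\Theta^T\nu\le\gamma|\beta||\varphi[e]|$. Young's inequality bounds the $L^2(0,T)$ norm of $\varphi[e]$ by $C(E+\iota)$. Therefore

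$$2\int_0^Tw^T\rho\,dt\le\frac{|\Theta(0)|^2-|\Theta(T)|^2}\gamma+C\gamma(E+\iota)^2+C\sqrt J\,E.$$

The constant multiplying $\gamma$ depends only on the linear part, $K$, $\ell$ and $\mu$. Substitute this in (18), and take $\gamma_0\le1$ small. The result is

$$\frac{c_0}2E^2+\frac{|\Theta(T)|^2}\gamma\le\frac{2|W|^2}\gamma+CJ.$$

Restoring $\zeta^0$ and $\gamma\beta(T)$ proves (16).

*Step 4: boundedness and convergence.* Assertion 2) follows from Lemma 3. Suppose that $\epsilon=0$. Then $\hat W$ is bounded by (16), so Lemma 3 applies again. Also, $e,\tilde d\in L^2(0,\infty)$ by (16) and (17). By (12) and (14), $\tilde x$ and $\tilde u$ are bounded and uniformly continuous.

For any $t_j\to\infty$, a subsequence of $(\tilde x,\tilde u)(t_j+\cdot)$ converges locally uniformly. The limit is a bounded function on $\mathbb R$ annihilated by $\Pi(d/dt)$. Applying $\Pi^{-1}$ shows that it is zero. This proves 3). ∎

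### 3.3. State-dependent input gain

The plant of [5] is

$$g(x)y^{(n)}=f(x)+u,\qquad x=(y,\dots,y^{(n-1)}).\tag{20}$$

Let $f$ and $g>0$ be locally Lipschitz, and let $y_d,\dots,y_d^{(n)}$ be continuous and bounded. Put $x_d=(y_d,\dots,y_d^{(n-1)})$ and $u_d=g(x_d)y_d^{(n)}-f(x_d)$. For a monic Hurwitz polynomial $\Lambda$ of degree $n-1$, consider

$$u=-\kappa\,\mathrm{sat}(\hat e_f)+S\hat W,\qquad\hat e_f=\frac{\Lambda(s)}{(\varsigma s+1)^n}\,e.\tag{21}$$

The filter starts at rest, and the saturation suppresses its peaking, as in [21]. The weights are zero until $t=1$, when (13)–(14) are started.

**Corollary 1.** *Fix $\bar W<\infty$ and a compact set of initial states. One can choose $\kappa$, $\varsigma$, the saturation level, $M$ and $\gamma$, using bounds on the reference and local bounds and Lipschitz constants of $f$, $g$ and $1/g$, so that the following holds for every $S$ satisfying Assumption 4. All signals in (20)–(21) are bounded, and for $|W|\le\bar W$ and $T>0$,*

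$$\int_0^T\big(|x-x_d|^2+|u-u_d|^2\big)dt\le C\Big(1+|W|^2+\int_0^T|u_d-SW|^2dt\Big).$$

*If $u_d=SW$, then $x-x_d\to0$.*

**Proof.** Let $\tilde x=x-x_d$, $\tilde u=u-u_d$, $e_f=\Lambda(d/dt)e$ and $\eta=(e,\dots,e^{(n-2)})$. Then $\eta$ obeys a stable linear system driven by $e_f$. Let $V_\eta$ be a quadratic Lyapunov function for it. Choose

$$\Omega=\{|e_f|\le c_1,\ V_\eta\le c_2\}$$

with the initial errors in its interior, and with $c_2$ so large that $\dot V_\eta<0$ on the face $V_\eta=c_2$.

For $\tilde x\in\Omega$, we have $0<b_0\le1/g\le b_1$. The function $(f(x)+u_d)/g(x)-y_d^{(n)}$ is Lipschitz there and vanishes at $x_d$. Hence

$$\dot e_f=b_1(\tilde u+\tilde d),\qquad|\tilde d|\le(1-b_0/b_1)|\tilde u|+C|\tilde x|\le|\tilde z|,$$

where $\tilde z=(\vartheta\tilde u,c_3\tilde x)$ for some $\vartheta\in(0,1)$ and $c_3>0$. This is an error system of the form (12), with $L=1$. Its linear part has no zeros, and $e=0$ forces $\tilde x=0$ and $\tilde u=-\tilde d$. Thus $L_0=1/\vartheta>1$.

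Under $\tilde u=-\kappa e_f$, the gain from $\tilde d$ to $\tilde u$ is one, and the gain to $\tilde x$ is $O(1/\kappa)$. So the small-gain condition holds for large $\kappa$. Take $\kappa$ also so large that $b_0\kappa c_1/2$ exceeds a bound on $\Omega$ for the terms of $\dot e_f$ other than the feedback term. This bound is independent of the gains, because $|S\hat W|\le2\bar W$.

Write $(\varsigma s+1)^{-n}=1-sP_\varsigma(s)$, where $P_\varsigma=\varsigma\sum_{j=1}^n(\varsigma s+1)^{-j}$. The kernel of $P_\varsigma$ has $L^1$ norm $n\varsigma$. The filter adds $\kappa P_\varsigma\dot e_f$ to the input, and the closed-loop map from the input to $\dot e_f$ is proper and stable. Hence $K=-\kappa\Lambda(s)/(\varsigma s+1)^n$ satisfies Assumption 2 for small $\varsigma$.

Set the saturation level to $2c_1$. In $\Omega$, the derivative $\dot{\tilde x}$ is bounded independently of $\varsigma$. So $\tilde x$ stays in $\Omega$ up to a time $t'\in(0,1]$ that is independent of $\varsigma$. While it stays there,

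$$|\hat e_f-e_f|\le C\big(\varsigma+\varsigma^{1-n}e^{-t/(2\varsigma)}\big).$$

For small $\varsigma$, this is at most $c_1/2$ when $t\ge t'$. The saturation is then inactive, and $e_f\dot e_f<0$ on $|e_f|=c_1$. Thus $\tilde x$ never leaves $\Omega$.

From $t=1$ onward, (12) and (17) hold, and (16) gives the estimate. If $u_d=SW$, then $\tilde x\in L^2$ has a bounded derivative, so it tends to zero. ∎

**Remark 3.** For the networks of [5], $S$ is proportional to $[S_f(x_d)^T\ \ y_d^{(n)}S_g(x_d)^T]$. With smooth basis functions, Assumption 4 holds if $y_d$ has $2n$ known, bounded and continuous derivatives. Related adaptive designs with high-gain observers, for parametrized plants, appear in [22,23].

**Remark 4.** The analysis in [5] uses $V(t)=\int_0^tg(x)e_f\dot e_f\,ds$, which is not nonnegative along general trajectories. Take $n=2$, $y_d=0$, $e_f=\dot y+y$, $g=\exp(x_1^2-x_2^2)$ and $y=(\sin t-\cos t)/2$. Then $e_f=\sin t$, and

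$$V(k\pi)=k\int_0^\pi\big(e^{-\sin s\cos s}-1\big)\sin s\cos s\,ds\to-\infty.$$

The proofs here use neither this function nor the theorems of [5].

## 4. DA-based Output Feedback with Incremental Adaptation

When $\epsilon\ne0$, estimate (16) gives a mean-square bound and does not exclude bursts. We now obtain a pointwise bound by holding the weights constant between isolated updates.

Choose a tolerance $\delta>0$, a learning period $\tau\ge2$ and a radius $\bar W<\infty$. Put $t_0=-\tau$. Let $t_k$ be the first time $t\ge t_{k-1}+2\tau$ at which $|e(t)|\ge\delta$, if there is one, and let $I_k=[t_k-\tau,t_k+\tau]$.

Let $\chi_k$ be a smooth cutoff that is supported in $I_k$ and equals one for $|t-t_k|\le\tau-1$. Use the same end profiles for all $k$ and $\tau$. Define

$$S_k=\chi_kS,\qquad\Psi_k=Q^\sim\big(\varpi(\cdot-t_k)\,HS_k\big).$$

Starting from $\hat W_1=0$, change the weights at time $t_k+\tau$ according to

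$$\hat W_{k+1}=\mathcal P\big(\hat W_k-\gamma g_k\big),\qquad g_k=\int_{I_k}\Psi_k(t)^Te(t)\,dt.\tag{22}$$

This update uses $S$ and $e$ on $I_k$ only, and it does not differentiate $e$. Let $\bar\epsilon=\sup_t\|\epsilon\|_{L^2(t,t+1)}$.

**Theorem 2.** *Consider (2), (10) and (22) under Assumptions 1–4. There are positive constants $\gamma_1,C_*,C$, depending only on the linear part, $K,\ell,\mu,\alpha$ and the cutoff profile, such that the following holds. Let $0<\gamma\le\gamma_1$. Suppose that some desired motion and some $W$ with $|W|\le\bar W$ satisfy*

$$\delta\ge C_*\big(\bar\epsilon+\bar We^{-\alpha\tau/2}\big).\tag{23}$$

*Then, for every initial condition:*

*1) $x$, $u$ and $\hat W$ are bounded;*

*2) the total number $k^*$ of updates satisfies*

$$k^*\le C\Big(\frac{\bar W^2}{\gamma\delta^2}+\log\Big(2+\frac{\iota+\bar W}\delta\Big)\Big);\tag{24}$$

*3) $|e(t)|<\delta$ outside a bounded set of times, whose measure is at most $(2k^*+1)\tau$.*

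**Proof.** Since $|\hat W|\le\bar W$, Lemma 3 gives 1).

Let $\bar d$ and $\bar w$ equal $\tilde d$ and $w$ for $t\ge0$ and vanish for $t<0$. By 1) and (3), their $L^2$ norms over unit intervals are bounded. They are therefore tempered and belong to $\mathcal H_\alpha$. Let $\bar e$ and $\bar\zeta$ be the responses from rest, and let $q=Q\bar e$.

Fix $k$, centre the weight at $t_k$, and put

$$E^2=\|\bar d\|_\alpha^2+\|\bar\zeta\|_\alpha^2+\|q\|_\alpha^2,\qquad\sigma=\bar\epsilon+\bar We^{-\alpha\tau/2}+(\iota+\bar W)e^{-\alpha t_k/4}.$$

The free responses and the history of $\tilde z$ have weighted norms at most $C\iota_k$, where $\iota_k=\iota e^{-\alpha t_k/2}$. Note that $\iota_k\le\sigma$ and $\bar W\iota_k\le\sigma^2$.

Since $F$ is $\ell$-Lipschitz on $\mathcal H_\alpha$, we have $\|\bar d\|_\alpha\le\|\bar\zeta\|_\alpha+C\sigma$. Let $\tilde W_k=\hat W_k-W$. The weights equal $\hat W_k$ inside $I_k$, and $|\tilde W|\le2\bar W$ at all times. Hence $\|\bar w-S_k\tilde W_k\|_\alpha\le C\sigma$. Lemma 2 now gives

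$$c_0E^2\le2\tilde W_k^T\bar g+C\sigma E+C\sigma^2,\qquad\bar g=\int_{\mathbb R}\varpi(t-t_k)(HS_k)^Tq\,dt.\tag{25}$$

The Cauchy–Schwarz inequality gives $|\bar g|\le CE$.

The function $\varpi(\cdot-t_k)HS_k$ and its first $n$ derivatives are bounded by $C\varpi(\cdot-t_k)$. By condition ii) on $\alpha$, so is $\Psi_k$. Moving $Q$ to the other factor gives $\bar g=\int_{\mathbb R}\Psi_k^T\bar e\,dt$; this step is justified by first mollifying $\bar e$. The tails outside $I_k$ and the free response then yield

$$|\bar g-g_k|\le Ce^{-\alpha\tau/2}E+C\iota_k.$$

Multiply this by $|\tilde W_k|\le2\bar W$ and substitute in (25). We obtain

$$2\tilde W_k^Tg_k\ge\frac{c_0}2E^2-C\sigma^2,\qquad|g_k|\le C(E+\sigma).$$

The signal $\bar\zeta$ contains $\mu\bar e$ and $\mu\dot{\bar e}$. So the Sobolev inequality on $[t_k,t_k+1]$ gives $\delta\le|e(t_k)|\le C(E+\sigma)$.

The projection is nonexpansive and fixes $W$. For $\gamma_1$ small enough, it follows that

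$$|\tilde W_{k+1}|^2-|\tilde W_k|^2\le-2\gamma\tilde W_k^Tg_k+\gamma^2|g_k|^2\le-\gamma\Big(\frac{c_0}4E^2-C\sigma^2\Big)\le-\gamma(2c'\delta^2-C'\sigma^2)$$

for some constants $c',C'>0$. Choose $C_*^2=4C'/c'$. By (23), $\sigma\le2\delta/C_*$ as soon as

$$t_k\ge t_*:=\frac4\alpha\log\Big(1+\frac{C_*(\iota+\bar W)}\delta\Big).$$

Each such update decreases $|\tilde W|^2$ by at least $c'\gamma\delta^2$. There are therefore at most $4\bar W^2/(c'\gamma\delta^2)$ of them. At most $1+t_*/(2\tau)$ updates have $t_k<t_*$. This proves 2).

By construction, every time at which $|e|\ge\delta$ lies in $[0,\tau]$ or in some interval $[t_k,t_k+2\tau]$. This proves 3). ∎

## 5. Arbitrary Accuracy and Sharpness of the Bound

Theorems 1 and 2 are stated in terms of the approximation error. We now show that the same condition, $L<L_0$, makes this error arbitrarily small.

Let $\mathcal Y(\bar y)$ be the set of references $y_d\in W^{n+1,\infty}(\mathbb R;\mathbb R^m)$ whose derivatives of orders $0,\dots,n+1$ are bounded by $\bar y$. A *finite preview network* has the form

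$$S(t)=\mathsf S\big(y_d(t+s_1),\dots,y_d(t+s_r)\big),$$

where $s_1,\dots,s_r\in\mathbb R$, $N<\infty$, and each entry of $\mathsf S$ is a constant multiple of a $\tanh$ neuron.

**Lemma 4.** *Under Assumptions 2 and 3, fix $c_F,\lambda,\bar y,\varepsilon>0$. There are a finite preview network and a radius $\bar W<\infty$ with the following properties. Assumption 4 holds for all $y_d\in\mathcal Y(\bar y)$. For every $F\in\mathcal F(L,c_F,\lambda)$, there is $W$ with $|W|\le\bar W$ such that every $y_d\in\mathcal Y(\bar y)$ has a desired motion with $\bar\epsilon\le\varepsilon$.*

**Proof.** Take $t_c=0$, and give $\mathcal Y=\mathcal Y(\bar y)$ the metric

$$\varrho(y_1,y_2)=\sum_{j\le n}\big\|y_1^{(j)}-y_2^{(j)}\big\|_\alpha.$$

By the Arzelà–Ascoli theorem, $\mathcal Y$ is compact. Convergence in it is locally uniform convergence of the derivatives up to order $n$.

We construct the inverse by contraction, as in stable inversion [7]. By condition iii) on $\alpha$, the map $d\mapsto F(Zd+Ry_d)$ is a contraction on $\mathcal H_\alpha$. Its fixed point $d^\circ$ is bounded and Lipschitz as a function of $y_d\in\mathcal Y$, uniformly in $F$. By uniqueness, shifting $y_d$ shifts $d^\circ$. A shift by $s$ moves $y_d$ by at most $C|s|$ in $\varrho$. Hence, for every centre,

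$$\|d^\circ\|_\alpha\le C,\qquad\|d^\circ(\cdot+s)-d^\circ\|_\alpha\le C|s|.$$

Let $d^*$ be the convolution of $d^\circ$ with a smooth probability density supported in $[-s_0,s_0]$. All derivatives of $d^*$ are bounded, and $\|d^*-d^\circ\|_\alpha\le Cs_0$. Setting $(x^*,u^*)=\Pi^{-1}(B_1d^*,y_d)$ gives a desired motion with $z^*=Zd^*+Ry_d$. The contraction property gives

$$\|d^*-Fz^*\|_\alpha\le2\|d^*-d^\circ\|_\alpha\le Cs_0$$

for every centre. Fix $s_0$ so small that $\epsilon_d$ contributes at most $\varepsilon/2$ to $\bar\epsilon$.

By shift invariance, $u^*(t)=U_F(y_d(t+\cdot))$, where $U_F(y_d)=u^*(0)$. This value is the sum of a fixed bounded linear map of $d^\circ\in\mathcal H_\alpha$ and a continuous function of $y_d$ that does not involve $F$. Thus the family $\{U_F\}$ is bounded and equicontinuous on $\mathcal Y$. It has a finite $\varepsilon/4$-net in $C(\mathcal Y;\mathbb R^m)$.

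Point samples separate the elements of $\mathcal Y$. By the Stone–Weierstrass theorem, polynomials in finitely many samples are dense in $C(\mathcal Y)$. Linear combinations of $\tanh$ neurons are uniformly dense in the continuous functions on any compact subset of a Euclidean space [24]. So each member of the net lies within $\varepsilon/4$ of the output of a finite preview network.

Collect all these neurons in one matrix $S$. By the chain rule, a single rescaling gives Assumption 4 on all of $\mathcal Y$. Take $\bar W$ to bound the finitely many weight vectors. Then $|\epsilon_u|\le\varepsilon/2$. ∎

**Theorem 3.** *Consider the plant (2), and let Assumption 2 hold for a given $L>0$.*

*1) Let $L<L_0$, and fix $c_F,\lambda,\bar y,\delta>0$. There is a controller (10), (22), with a finite preview network, that has the following property. For every $F\in\mathcal F(L,c_F,\lambda)$, every $y_d\in\mathcal Y(\bar y)$ and every initial condition, $x$, $u$ and $\hat W$ are bounded, the weights change finitely often, and $|e(t)|<\delta$ for all large $t$.*

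*2) Let $L<L_0$, and fix $\bar y$. There is a controller (10), (14), linear in $e$, with countably many neurons and unlimited preview, that has the following property. For all $c_F,\lambda$, every $F\in\mathcal F(L,c_F,\lambda)$, every $y_d\in\mathcal Y(\bar y)$ and every initial condition,*

$$\frac1T\int_0^T|e|^2dt\to0,\qquad|x(t)|+|u(t)|=o(\sqrt t).$$

*3) Let $L>L_0$, and fix $\bar y$. There are $c_F,\lambda$, a linear $F\in\mathcal F(L,c_F,\lambda)$ and a sinusoidal or constant $y_d\in\mathcal Y(\bar y)$ such that every solution of (2) with $|x(t)|+|u(t)|=o(t)$ satisfies*

$$\liminf_{T\to\infty}\frac1T\int_0^T|e|^2dt>0.$$

**Proof.** 1) The constant $C_*$ of Theorem 2 does not depend on the network. Apply Lemma 4 with $\varepsilon=\delta/(2C_*)$, and then choose $\tau$ so large that (23) holds.

2) Let $S_{[j]}$ be the network of Lemma 4 for $(c_F,\lambda,\varepsilon)=(j,1/j,1/j)$. Then

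$$S=[\,2^{-1}S_{[1]}\ \ 2^{-2}S_{[2]}\ \cdots\,]$$

satisfies Assumption 4. Use (14) with $\bar W=\infty$ and $\gamma=\gamma_0$, which does not depend on $c_F$ or $\lambda$.

A given $F$ belongs to $\mathcal F(L,j,1/j)$ for all large $j$. For each such $j$, there are a desired motion and a finitely supported $W$ with $\bar\epsilon\le1/j$. Applying (16) with the original constants of $F$ gives

$$\limsup_{T\to\infty}\frac1T\Big(\int_0^T|e|^2dt+|\hat W(T)|^2\Big)\le\frac C{j^2},$$

where $C$ is independent of $j$. Let $j\to\infty$, and use Lemma 3.

3) We first choose $F$ with frequency response $\Delta$ at some $\omega$ such that

$$\Pi_\Delta=\Pi(i\omega)-\begin{bmatrix}B_1\\0\end{bmatrix}\Delta\,[\,C_1\ \ D\,]$$

is singular. If some $\Pi(i\omega)$ is singular, take $F=0$. Otherwise, there are $\omega>0$ and a complex unit vector $\mathsf d$ such that $\mathsf z=Z(i\omega)\mathsf d$ satisfies $|\mathsf z|>1/L$. Choose delays $a_j,b_k\ge0$ with $\mathsf d_j=|\mathsf d_j|e^{-i\omega a_j}$ and $\overline{\mathsf z_k}=|\mathsf z_k|e^{-i\omega b_k}$. Set

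$$(Fz)_j(t)=\frac{|\mathsf d_j|}{|\mathsf z|^2}\sum_k|\mathsf z_k|\,z_k(t-a_j-b_k).$$

This operator has finite memory and $L^2$ gain $1/|\mathsf z|<L$, so it satisfies Assumption 1. Its response at $\omega$ is $\Delta=\mathsf d\,\mathsf z^\dagger/|\mathsf z|^2$, where $\dagger$ denotes the conjugate transpose. Since $\Delta\mathsf z=\mathsf d$, the matrix $\Pi_\Delta$ annihilates the nonzero vector $\Pi(i\omega)^{-1}(B_1\mathsf d,0)$.

Let $(\xi_1^\dagger,\xi_2^\dagger)\ne0$ be a left null vector of $\Pi_\Delta$, chosen real if $\omega=0$. We claim that $\xi_2\ne0$. Otherwise $(\xi_1^\dagger,0)$ would be a left eigenvector, with eigenvalue $i\omega$, of the state matrix of the loop closed by $K$ and $d=\Delta z$. The characteristic determinant of that loop at $i\omega$ is

$$\det(i\omega I-A_{\rm cl})\,\det\big(I-\Delta G_{11}(i\omega)\big),$$

where $A_{\rm cl}$ is the state matrix of (4). This is nonzero by Assumption 2, which proves the claim.

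Write $[f]_T=T^{-1}\int_0^Te^{-i\omega t}f(t)\,dt$. If $x,u=o(t)$, then

$$[\dot x]_T=i\omega[x]_T+o(1),\qquad[Fz]_T=\Delta[z]_T+o(1).$$

Thus $\Pi_\Delta([x]_T,[u]_T)=(o(1),[y]_T)$, and so $\xi_2^\dagger[y]_T\to0$.

Scale the null vector so that $y_d=\mathrm{Re}(\xi_2e^{i\omega t})$ lies in $\mathcal Y(\bar y)$. Then $\lim_T\xi_2^\dagger[y_d]_T\ge|\xi_2|^2/2$. The Cauchy–Schwarz inequality gives $\liminf_TT^{-1}\int_0^T|e|^2dt\ge|\xi_2|^2/4$. ∎

**Remark 5.** Given Lemma 4, the accuracy in 1) could also be reached by exhaustive switching among weight vectors, in the spirit of [25]. A grid on the weight ball grows exponentially with $N$, whereas (16) and (24) involve only the norm of the weights. No estimate of $N$ or $\bar W$ in terms of $\delta$ is claimed.

**Remark 6.** Sharpness refers to the class of Assumption 1, which allows memory. If $F$ is known to be static, the true threshold may exceed $L_0$. Assumption 2 is a standing hypothesis, and it is not claimed to be necessary for arbitrary nonlinear controllers.

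## 6. Conclusion

For square plants of the form (2), with fading-memory uncertainty and a feedback satisfying the small-gain condition, desired approximation works up to the gain $L_0$ at which the uncertainty can create a zero on the imaginary axis. Below this gain, the multiplier (8) gives gradient laws for smooth reference-fed networks. These laws use only the output error and require no minimum phase, positive realness or excitation. The integral law bounds the error energy, and the incremental law gives a pointwise ultimate bound after finitely many updates. Above this gain, the class contains a plant that no controller can make track all smooth bounded references accurately with bounded signals. The corresponding thresholds for static or structured uncertainty are not determined here.
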